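# Memorization of Label Noise With Soft-Dice: A Sharp Threshold in Linear and Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the segmentation that soft-Dice training produces when the model can fit every label and some labels are wrong. Gradient flow is analyzed without regularization or early stopping, for $N$ voxels with independent features, a half-space target and independently flipped labels. Two models are treated. The first has free voxel logits and finitely many shared weights. The second is an inner-product kernel, such as a ReLU neural tangent kernel, on the sphere in dimension $d$ with $d\ll N\le d^{2-\gamma}$.

In both models the minimizer of the loss reproduces all of the noise, whereas training has a sharp threshold as $N\to\infty$. If the flip rate at the boundary of the target exceeds $1/6$, almost every initialization leads to a constant fraction of the flips being memorized. If it is below $1/6$, an open set of initializations, determined by the noisy data, leads to a vanishing fraction of errors, and the smallest attainable number of errors is found up to a factor $1+o(1)$. In the first model with sufficiently small noise, every small initialization reaches $O(N^{2/3})$ errors and stays there forever.

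## 1. Introduction

Models for medical image segmentation are usually fitted by gradient methods to annotations that contain errors. The models are often large enough to reproduce any annotation, and one of the most common losses is soft-Dice. It is therefore important to know whether such training ends at the anatomy or at the errors.

Nordström, Hult, Maki and Löfman [16] described the minimizers of soft-Dice and proved that minimizing sequences are, after thresholding, asymptotically optimal for Dice. In their experiments every voxel has its own free logit, and gradient descent finds the predicted minimizer. They list the absence of a model that ties the voxels together as a limitation.

With one noisy annotation per image, the minimizer is the annotation itself. The theory of minimizers thus suggests that a flexible model, trained for long enough, memorizes every wrong label. For cross-entropy and the models studied here, this is what happens.

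For soft-Dice, a single shared weight added to the free logits can change the outcome. Training may then converge to an almost clean segmentation whose loss is far from minimal. In the two settings below, whether this is possible is decided by the noise rate at the boundary of the target. The critical rate is $1/6$ in both.

**Contributions:** For every positive definite kernel, the limits of soft-Dice gradient flow with binary labels are described through their support vectors. For half-space targets with independent flips, the threshold $1/6$ is proved in a linear model and in a high-dimensional kernel model, with exact error asymptotics below it. For the linear model with sufficiently small noise, training from any small initialization is proved to avoid memorization at all later times.

## 2. Related work

The optimal solutions of soft-Dice under noise and their volume bias are studied in [1, 16, 17]. Lux et al. [14] observe that confident errors contribute almost nothing to its gradient. These works do not determine the limit of training when parameters are shared.

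In noisy classification, symmetric bounded losses have noise-tolerant population minimizers [7], and a sigmoid loss learns half-spaces under Massart noise for well-behaved distributions [4]. These results do not concern a model that can fit the sample. For such models, cross-entropy first learns the signal and then memorizes [13], and guarantees usually rely on early stopping [11] or regularization [8]. One of the methods in [8] gives each example a free variable. George et al. [5] found a regime without memorization for ReLU networks with the hinge loss on two separated clusters. Here the classes are not separated, and the transition is in the noise rate.

Gradient descent with cross-entropy converges in direction to the maximum-margin separator of the labels [19]. The proof of Theorem 1 adapts the normalized margin argument of Lyu and Li [15] to a loss with terms of both signs, and uses a cone version of the argument that saddles are avoided [10]. Suboptimal limits of softmax objectives are known for attention [21] and for policy gradient [12].

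The closest work for Theorem 2 is that of Shamir [20]. With a few signal features and many nearly orthogonal ones, he shows that the signal weights of the interpolating maximum-margin classifier minimize a squared hinge loss. That reduction is used below for segmentations that do not interpolate. The construction also uses the idea that truncating a hinge loss removes outliers from the support vectors [3].

## 3. Preliminaries

### 3.1 Notation

There are $N$ voxels, and $\mathcal S=\{0,1\}^N$ is the set of segmentations. The clean segmentation is $s^*\in\mathcal S$ and the observed label is $L\in\mathcal S\setminus\{0\}$. The sign vectors of $s$, $s^*$ and $L$ are $y=2s-1$, $y^*=2s^*-1$ and $\tilde y=2L-1$. The set of flipped voxels and the number of them memorized by $s$ are
$$\mathcal F=\{i:L_i\ne s_i^*\},\qquad \operatorname{mem}(s)=\#\{i\in\mathcal F:s_i=L_i\}\le\|s-s^*\|_1 .$$
The sigmoid $\sigma(u)=1/(1+e^{-u})$ acts coordinatewise. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. For a positive definite matrix $K$, let $\langle a,b\rangle_K=a^\top K^{-1}b$, with norm $\|\cdot\|_K$. The letters $c,C$ denote positive constants that may change between lines.

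### 3.2 Soft-Dice and its gradient flow

**Definition 1.** For $m\in[0,1]^N$, let
$$\mathrm D_L(m)=\frac{2\langle m,L\rangle}{\|m\|_1+\|L\|_1}.$$
The soft-Dice loss of the logits $f\in\mathbb R^N$ is $1-F(f)$, where $F(f)=\mathrm D_L(\sigma(f))$.

If the logits are linear in the parameters, with Gram matrix $K$, then gradient flow on the parameters gives
$$\dot f=Kg,\qquad g_i=\partial_iF=\frac{2L_i-F}{Z}\,\sigma'(f_i),\qquad Z=\|\sigma(f)\|_1+\|L\|_1. \tag{1}$$
The same equation describes an infinitely wide network with neural tangent kernel $K$ [9]. When $K$ is positive definite, the model can express every segmentation.

**Definition 2.** A segmentation $s$ is *stable* if the set of $f(0)$ for which $\sigma(f(t))\to s$ has positive Lebesgue measure.

**Definition 3.** For $s\in\mathcal S$, let $v(s)$ minimize $\|v\|_K$ subject to $y_iv_i\ge1$ for all $i$. Its multipliers are $\alpha_i=y_i(K^{-1}v(s))_i\ge0$. Voxel $i$ is a *support voxel* of $s$ if $\alpha_i>0$, and a *margin voxel* if $y_iv_i(s)=1$.

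Every support voxel is a margin voxel. Both notions depend on $s$ and $K$ only.

### 3.3 Problem description

The voxels have independent, identically distributed features $x_i\in\mathbb R^d$. Given the features, the labels are flipped independently with probabilities $\eta(x_i)$. Let $w$ be a unit vector. Two models are considered as $N\to\infty$.

**(V) Voxel logits with shared weights.** The dimension $d\ge1$ is fixed. The features have a continuous density $\varrho$ that vanishes outside the unit ball and is positive at the origin. The target is $s_i^*=I\{\langle w,x_i\rangle>0\}$, and $\eta$ is continuous with values in $(0,1/2)$. The logits are
$$f_i=\xi_i+\langle\beta,x_i\rangle ,$$
and both $\xi$ and $\beta$ are trained, so $K_{ij}=I\{i=j\}+\langle x_i,x_j\rangle$. Put
$$r=1,\qquad \rho=\int_{w^\perp}\varrho,\qquad p=\frac1\rho\int_{w^\perp}\eta\varrho .$$
Thus $p$ is the average flip rate on the boundary of the target.

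**(W) Wide networks.** The features are uniform on the sphere of radius $\sqrt d$, where $N/d\to\infty$ and $N\le d^{2-\gamma}$ for a fixed $\gamma>0$. The target is $s_i^*=I\{\langle w,x_i\rangle>\tau\}$ for a fixed $\tau\in\mathbb R$, and $\eta\equiv p\in(0,1/2)$. The kernel is
$$K_{ij}=k(\langle x_i,x_j\rangle/d),\qquad k(u)=\sum_{j\ge0}k_ju^j,$$
where all $k_j\ge0$, $k_0,k_1>0$ and $\lambda=\sum_{j\ge2}k_j\in(0,\infty)$. This includes the neural tangent kernels of fully connected ReLU networks with any fixed number of hidden layers. With $\varphi$ the standard normal density, put
$$r=d,\qquad\rho=\varphi(\tau)\sqrt{\lambda/k_1}.$$

In both models $K$ is positive definite with probability tending to one. The only maximizer of $\mathrm D_L$ is $L$, which has order $N$ errors. The problem is to determine how close to $s^*$ training can end.

## 4. Main results

Three results are stated here and proved in the Appendix. The first describes the possible limits, the second locates the threshold, and the third follows the whole trajectory.

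**Theorem 1.** *Let $K$ be positive definite and $L\in\mathcal S\setminus\{0\}$.*

*(a) For every initial value, $\sigma(f(t))$ converges to some $s\in\mathcal S$ with $\mathrm D_L(s)>0$.*

*(b) For almost every initial value, $f(t)/\log t\to v(s)$, and $s_i=L_i$ at every support voxel of $s$.*

*(c) Conversely, suppose that $\mathrm D_L(s)>0$ and $s_i=L_i$ at every margin voxel of $s$. Then $s$ attracts an open set of initial values, which contains $Rv(s)$ for all large $R$.*

A minimizer must agree with the label everywhere. By Theorem 1, a limit of training only has to agree with it on the voxels that determine the limit's own margin. Since $\mathcal S$ is finite, any initialization with a density leads almost surely to a stable segmentation.

**Theorem 2.** *Consider model (V) or (W), and let $n=N^{2/3}r^{1/3}=o(N)$. The following hold with probability tending to one.*

*(a) If $p>1/6$, then every stable $s$ has $\operatorname{mem}(s)\ge cN$, where $c>0$ does not depend on $N$.*

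*(b) If $p<1/6$, put*
$$C_p=2p\left(\frac{3\rho^2}{1-6p}\right)^{1/3}.$$
*Every stable $s$ has $\operatorname{mem}(s)\ge(C_p-o(1))n$, and there is a stable $\hat s$ with*
$$\|\hat s-s^*\|_1\le(C_p+o(1))\,n .$$
*This segmentation, and an open set of initial values that converge to it, are determined by the model, the features and the noisy label.*

Theorem 2 shows that the critical rate does not depend on the feature density, the size of the foreground or the choice of kernel within these models. For a given $p$, these only enter the constant $\rho$.

**Theorem 3.** *In model (V) there are $p_0,C>0$, depending only on $\varrho$ and $w$, with the following property. If $\eta\le p_0$, then with probability tending to one, every trajectory with $|\beta(0)|\le1$ and $\max_i|\xi_i(0)|\le1$ satisfies*
$$\sup_{t\ge N}\|\sigma(f(t))-s^*\|_1\le CN^{2/3}.$$

The entries of the gradient are $O(1/N)$, so $N$ is the natural unit of time. Theorem 3 includes the zero initialization and has no upper limit on the training time. By Theorem 2, the exponent $2/3$ cannot be improved.

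## 5. Implications

Under the conditions of Theorem 3, the trained segmentation has Dice score $1-O(N^{-1/3})$ against the clean target. The score of the minimizer $L$ stays bounded away from one. The robustness therefore comes from training not producing a minimizing sequence, and it cannot be seen from the calibration theorem of [16].

Both the loss and the shared weights are needed. For cross-entropy with positive definite $K$, the gradient $\sigma(f)-L$ tends to zero, so every flip is memorized. For soft-Dice with $K=I$, each logit moves monotonically towards its label, and Theorem 1(a) gives the limit $L$.

The value $1/6$ can be explained informally. Let $z$ be the shared part of $v(s)$. The voxels in the band $|z|<1$ are support voxels, so their labels are fitted. A correct label at $|z|=u$ needs a correction of size $1-u$ and favors a narrower band with weight $u(1-u)$. A flipped label needs a correction of size $1+u$ and favors a wider band with weight $u(1+u)$. In a thin band $u$ is nearly uniform, and the balance is
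$$(1-p)\int_0^1u(1-u)\,du-p\int_0^1u(1+u)\,du=\frac{1-6p}{6}.$$

Only the band enters this balance. In model (V), a nearly clean stable segmentation exists even if the flip rate is $0.49$ away from the boundary, as long as $p<1/6$. Low noise elsewhere cannot compensate for $p>1/6$.

The solution $\hat s$ also generalizes. In model (W), the kernel interpolant of $v(\hat s)$ gives the clean label of a new voxel with probability $1-o(1)$. This is shown at the end of Section A.2.

## 6. Conclusion

The limits of soft-Dice gradient flow have been described for linear and kernel models that can fit any label. In two such models with half-space targets and independent flips, nearly clean stable limits exist below the boundary noise rate $1/6$ and do not exist above it. In the linear model with small noise, a nearly clean limit is reached from every small initialization.

**Limitations:** (1) The threshold concerns what training can reach from a set of initializations of positive measure. That a small initialization succeeds is proved only in model (V), for noise below an unspecified $p_0$. Whether it succeeds up to $1/6$, or in model (W), is open. (2) The analysis uses gradient flow and a fixed kernel, and does not cover spatially correlated annotation errors. (3) The case $p=1/6$ is not treated, and no experiments are reported.

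## A. Proofs

For $s\in\mathcal S$, put $a_i=y_i(2L_i-\mathrm D_L(s))$. If $\mathrm D_L(s)>0$, then $a_i>0$ when $s_i=L_i$ and $a_i<0$ otherwise. The identities $\sum_i(2L_i-\mathrm D_L(s))s_i=\mathrm D_L(s)\|L\|_1$ and $2\langle L,\sigma(f)\rangle=FZ$ give
$$\mathrm D_L(s)-F(f)=\frac1Z\sum_ia_i\,|s_i-\sigma(f_i)|. \tag{2}$$
Differentiating (1) gives
$$\partial_i\partial_jF=I\{i=j\}\,g_i(1-2\sigma(f_i))-\frac{g_i\sigma'(f_j)+g_j\sigma'(f_i)}Z. \tag{3}$$

### A.1 Proof of Theorem 1

The first two parts describe every trajectory. The third discards a null set, and the fourth proves the converse. Constants may depend on $K$, $L$ and the trajectory.

**Part 1, convergence.** Since $\dot F=g^\top Kg$ and $F\le1$, the integral of $|g|^2$ is finite. By (3), $\dot g$ is bounded, so $g\to0$. Also $|2L_i-F|\ge F(f(0))>0$. Hence $|f_i|\to\infty$ for all $i$, which proves (a).

Let $s$ be the limit, and put $u_i=y_if_i$, $\delta=\mathrm D_L(s)-F$ and $\Theta=\sum_ie^{-u_i}$. Then
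$$\delta=\frac1Z\sum_ia_i\sigma(-u_i),\qquad y_ig_i=\frac{a_i+y_i\delta}Z\,\sigma'(u_i). \tag{4}$$
For large $t$ it follows that $|g|\asymp\Theta$, $\delta\le C\Theta$ and $|\dot\Theta|\le C\Theta^2$. Therefore
$$\delta(t)=\int_t^\infty g^\top Kg\ \ge\ c\int_0^\infty\frac{dh}{(\Theta(t)^{-1}+Ch)^2}\ \ge\ c\,\Theta(t).$$
So $\delta\asymp\Theta$, $-\dot\delta\asymp\delta^2$ and $\ell:=\log(1/\delta)=\log t+O(1)$.

At any point where $\delta\asymp\Theta$ is small, (4) implies
$$\langle y,g\rangle=\delta+O(\delta^2),\qquad\langle f,g\rangle=\delta\,(\ell+O(1)). \tag{5}$$
For the second estimate, write $\langle f,g\rangle=\ell\langle y,g\rangle+\sum_i(u_i-\ell)y_ig_i$, and use $u_i-\ell\ge-C$ and $|g_i|\le C\delta e^{-(u_i-\ell)}$.

**Part 2, direction.** Use $\ell$ as time, with a prime for its derivative. With $\hat g=g/\delta$,
$$f'=\frac{K\hat g}{\hat g^\top K\hat g},\qquad\langle b,f'\rangle_K=\|f'\|_K^2\,\langle b,\hat g\rangle\quad\text{for all }b .$$
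Here $|\hat g|\asymp1$, and $\hat g'$ is bounded by (3). Thus $f'$ is bounded and Lipschitz, and $\bar f=f/\ell$ is bounded. By (5), $\langle f',f'-\bar f\rangle_K=O(1/\ell)$. Since $\bar f'=(f'-\bar f)/\ell$,
$$\tfrac12\big(\|\bar f\|_K^2\big)'=-\frac{\|f'-\bar f\|_K^2}\ell+O(\ell^{-2}),\qquad\text{so}\qquad\int^\infty\|f'-\bar f\|_K^2\,\frac{d\ell}\ell<\infty .$$

Suppose that $\bar f(\ell_j)\to v$ with $\ell_j\to\infty$. By Cauchy–Schwarz, $\bar f\to v$ uniformly on $[\ell_j,2\ell_j]$, and these intervals contain times $\ell_j'$ along which also $f'\to v$. Clearly $y_iv_i\ge1$. If $y_iv_i>1$, then $\hat g_i(\ell_j')\to0$, so $(K^{-1}v)_i=0$.

Thus each $i$ satisfies $v_i=y_i$ or $(K^{-1}v)_i=0$. Each choice between these alternatives determines $v$, because principal submatrices of $K^{-1}$ are invertible. The limit set of $\bar f$ is finite and connected, so $\bar f\to v$.

Put $\alpha_i=y_i(K^{-1}v)_i$ and
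$$h=\langle v,f-\ell v\rangle_K=\sum_i\alpha_i(u_i-\ell).$$
If $v_i\ne y_i$, then $\hat g_i=O(e^{-c\ell})$. Hence $\langle v,\hat g\rangle=1+O(e^{-c\ell})$ by (5), and
$$h'=-\|f'-v\|_K^2+O(e^{-c\ell}).$$
If $\alpha_i\neq0$, then $\hat g_i(\ell_j')$ stays away from zero, so $u_i-\ell$ is bounded along $\ell_j'$. Thus $h(\ell_j')$ is bounded and $\int^\infty\|f'-v\|_K^2\,d\ell<\infty$. As $f'$ is Lipschitz, $f'\to v$.

Consequently $\hat g\to K^{-1}v/\|v\|_K^2$ and $\frac d{dt}\delta^{-1}\to\|v\|_K^{-2}$. This gives $tg\to K^{-1}v$, and by (4),
$$te^{-u_i}\to b_i:=(\|s\|_1+\|L\|_1)\,\alpha_i/a_i\ \ge0. \tag{6}$$
If all $\alpha_i\ge0$, then $v$ satisfies the optimality conditions of Definition 3, so $v=v(s)$. In that case (6) shows that $\alpha_i>0$ implies $s_i=L_i$.

**Part 3, negative multipliers.** There are finitely many possible pairs $(s,v)$. Fix one with some $\alpha_j<0$. The matrix $-K\operatorname{diag}(\alpha)$ is self-adjoint for $\langle\cdot,\cdot\rangle_K$, and its quadratic form is positive at the $j$-th basis vector. Its largest eigenvalue $\Lambda$ is therefore positive.

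By (6), every trajectory with this pair lies, for all $t$ beyond some integer $t_0\ge1/\varepsilon$, in the convex set
$$Q_t=\{f:|te^{-y_if_i}-b_i|\le\varepsilon\text{ for all }i\}.$$
On $Q_t$, equation (3) gives $t\nabla^2F=-\operatorname{diag}(\alpha)+O(\varepsilon)$, with a constant depending only on $K,L,s,v$. The difference $\Delta$ of two distinct such trajectories with the same $t_0$ thus satisfies
$$t\dot\Delta=\big(-K\operatorname{diag}(\alpha)+O(\varepsilon)\big)\Delta .$$
Split $\Delta=\Delta_++\Delta_-$ along the top eigenspace and its orthogonal complement. For small $\varepsilon$, the spectral gap makes the cone $\|\Delta_+\|_K\ge\|\Delta_-\|_K$ forward invariant, and in this cone $\|\Delta_+\|_K$ grows at least as fast as $t^{\Lambda/2}$. This contradicts $\Delta=O(\log t)$.

Hence $\|\Delta_+(t_0)\|_K<\|\Delta_-(t_0)\|_K$. The possible values of $f(t_0)$ lie on a Lipschitz graph over a proper subspace, which is a null set. The flow map is a diffeomorphism, and a countable union over $t_0$ proves (b).

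**Part 4, attraction.** Let $s$ be as in (c), define $u,\delta,\Theta$ as above, and put $q(f)=\min_iu_i$. The ratio $q(f)/\|f\|_K$ attains its maximum $q_*>0$ only in the direction of $v(s)$. By compactness there is $\varepsilon\in(0,q_*/2)$ such that $q(f)\ge(q_*-2\varepsilon)\|f\|_K$ implies
$$u_i\ge q(f)+\varepsilon\|f\|_K\qquad\text{whenever }s_i\ne L_i .$$
Consider the part of this cone where $\|f\|_K\ge R_0$, with $R_0$ large. There (4) gives $\delta\asymp\Theta$ and $\ell=q(f)+O(1)$. By (5), $\langle f,g\rangle\ge\delta(\ell-C)>0$. So $\|f\|_K$ increases, and Cauchy–Schwarz gives
$$\frac d{dt}\log\|f\|_K=\frac{\langle f,g\rangle}{\|f\|_K^2}\le\frac{g^\top Kg}{\langle f,g\rangle}\le\frac{g^\top Kg}{\delta(\ell-C)}=\frac d{dt}\log(\ell-C).$$
Thus $(\ell-C)/\|f\|_K$ is nondecreasing. For large $R_0$ it is within $\varepsilon/3$ of $q(f)/\|f\|_K$. A trajectory that starts with $q(f)>(q_*-\varepsilon)\|f\|_K$ and $\|f\|_K>R_0$ therefore never leaves the cone. Its signs never change, so by (a) its limit is $s$. ∎

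### A.2 Proof of Theorem 2

The two models are first put in a common form. The lower bounds are then derived from Theorem 1(b), and $\hat s$ is constructed so that Theorem 1(c) applies.

**Part 1, common form.** Multiplying $K$ by a positive number only rescales time. It is claimed that after such a multiplication
$$K=G+XX^\top/r,\qquad\|G-I\|\to0\text{ in probability}, \tag{7}$$
where the rows $X_i$ are independent copies of a vector $X_0$ of dimension $O(r)$, and $y_i^*=\operatorname{sign}\langle\beta^*,X_i\rangle$ for a unit vector $\beta^*$.

For a vector $\beta$, write $z_i=\langle\beta,X_i\rangle$. Symbols without an index refer to a new voxel, with $\beta$ held fixed. Call a sequence of vectors $\beta$ *sharp* if $\mathbb P(y^*z<1/2)\to0$. It is further claimed that $R\beta^*$ is sharp when $R\to\infty$, and that along any sharp sequence or subsequence, uniformly on $[-2,2]$,
$$z\text{ has density }\frac{\rho+o(1)}{|\beta|},\qquad\mathbb P(\text{flip}\mid z)=p+o(1). \tag{8}$$

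In model (V), take $G=I$, $X_i=x_i$ and $\beta^*=w$. As $\varrho$ is positive near the origin, sharpness is equivalent to $|\beta|\to\infty$ and $\beta/|\beta|\to w$. Then (8) follows from the continuity of $\varrho$ and $\eta$.

In model (W), expand $k=\sum_jc_jQ_j$ in the Gegenbauer polynomials of the sphere, normalized by $Q_j(1)=1$. All $c_j\ge0$ by [18]. With $U=\langle x_1,x_2\rangle/d$,
$$c_0=\mathbb E\,k(U)\to k_0,\qquad c_1=d\,\mathbb E[Uk(U)]\to k_1,\qquad\lambda_d:=\sum_{j\ge2}c_j\to\lambda .$$
Let $W_j$ be the matrix with entries $Q_j(\langle x_i,x_{i'}\rangle/d)$. The Gram matrix bound in [6] gives $\mathbb E\|W_j-I\|\to0$ for fixed $j$ when $N\le d^{j-\gamma}$. It is applied for $j=2,3$. For $j\ge4$, the moment $\mathbb E\,Q_j(U)^2$ is the reciprocal of the dimension of the spherical harmonics of degree $j$. The Frobenius norm then gives $\mathbb E\|W_j-I\|^2\le CN^2/d^4\to0$, uniformly in $j\geq4$. So (7) holds for $K/\lambda_d$, with
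$$G=\lambda_d^{-1}\sum_{j\ge2}c_jW_j,\qquad X_i=\lambda_d^{-1/2}\big(\sqrt{c_0d},\ \sqrt{c_1}\,x_i\big).$$

Write $z=a\langle e,x\rangle+b$ with $a\ge0$ and $|e|=1$, so that
$$|\beta|^2=\lambda_d\left(\frac{a^2}{c_1}+\frac{b^2}{c_0d}\right).$$
The vector $\beta^*$ has $e=w$ and $b=-\tau a$. Two-dimensional projections of $x$ converge to a standard Gaussian. Hence sharpness is equivalent to $|e-w|\to0$, $b/a\to-\tau$ and $a\to\infty$. The density of $\langle e,x\rangle$ converges locally uniformly to $\varphi$, so $z$ has density $(\varphi(\tau)+o(1))/a$ on $[-2,2]$. This is (8).

**Part 2, sampling.** For a class of sets of VC dimension $V$, the expected largest deviation between counts and their means is $O(\sqrt{NV})$ [2]. Apply this to half-spaces, separately for each value of $(y^*,\tilde y)$, and note that $\sqrt{Nr}=o(n)$. On events of probability tending to one, $\varepsilon:=\|G-I\|+1/N=o(1)$ and
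$$\sup_\beta\Big|\sum_i\psi(z_i,y_i^*,\tilde y_i)-N\,\mathbb E\,\psi(z,y^*,\tilde y)\Big|=o(n). \tag{9}$$
This holds uniformly over all $\psi$ whose supremum and total variation in $z$ are bounded by a given constant.

The rest of the argument is deterministic. It applies to every sequence of samples from these events, along every subsequence of $N$, so its conclusions are uniform on the events.

Define
$$\mu=N\,\mathbb P(|z|<1),\qquad\nu=N\,\mathbb P(y^*z\le-1),\qquad\theta=\mu/n .$$
For sharp $\beta$, (8) gives $\mu=(2\rho+o(1))N/|\beta|$. Since $n^3=N^2r$,
$$r|\beta|^2=(4\rho^2+o(1))\,n/\theta^2. \tag{10}$$
For $p<1/6$, let $\theta_*=(24\rho^2/(1-6p))^{1/3}$, so that $C_p=p\theta_*$.

**Part 3, lower bounds.** Let $s$ be stable with $\operatorname{mem}(s)=o(N)$, and let $S$ be its set of support voxels. By Theorem 1(b), $y_i=\tilde y_i$ on $S$. Put
$$\omega=K^{-1}v(s),\qquad\beta=X^\top\omega/r,\qquad\zeta=(G-I)\omega,\qquad u_i=y_i(z_i+\zeta_i).$$
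Then $v(s)=z+\zeta+\omega$ and $\omega_i=y_i\alpha_i$. Complementary slackness gives $\alpha_i=(1-u_i)_+$, and also
$$(1-\varepsilon)|\omega|^2\le\omega^\top K\omega=\sum_i\alpha_i\le\sqrt{\#S}\,|\omega| .$$
So $|\omega|^2\le2\#S$. The exceptional set $\mathcal E=\{i:|\zeta_i|>\sqrt\varepsilon\}$ therefore has at most $2\varepsilon\#S$ elements.

Every flipped voxel outside $\mathcal E$ with $y_i^*z_i<1-\sqrt\varepsilon$ is memorized. Otherwise $y_i=y_i^*$ and $u_i<1$, so it would be a support voxel that disagrees with $L$. By (9),
$$\operatorname{mem}(s)\ge N\,\mathbb P(\text{flip},\ y^*z<1-\sqrt\varepsilon)-2\varepsilon\#S-o(n). \tag{11}$$
Since $\eta$ is bounded below on the support of the features, $\beta$ is sharp.

Next,
$$r|\beta|^2=\langle\omega,z\rangle=\sum_{i\in S}u_i(1-u_i)-\langle\omega,\zeta\rangle,\qquad|\langle\omega,\zeta\rangle|\le2\varepsilon\#S .$$
Every term in the sum is at most $1/4$. The voxels outside $\mathcal E$ fall into three groups.

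- Those with $|z_i|<1-\sqrt\varepsilon$ all belong to $S$. Each contributes $\tilde y_iz_i-z_i^2+O(\sqrt\varepsilon)$.
- Those with $\big||z_i|-1\big|\le\sqrt\varepsilon$ number $o(\mu+n)$, by (8) and (9).
- Among those with $|z_i|>1+\sqrt\varepsilon$, let $S'$ be the ones in $S$. They have $u_i<-1$, and each contributes at most $-2$.

Moreover $\#S\le\#\mathcal E+\#S'+\#\{i:|z_i|\le2\}$, so $\#S\le2\#S'+C(\mu+n)$. The errors of size $O(\varepsilon\#S)$ are thus absorbed by $-2\#S'$ and $o(\mu+n)$. Since $\mathbb E[\tilde yz\mid x]\le(1-2\eta)|z|$, equations (8) and (9) yield
$$r|\beta|^2\le\sum_{|z_i|<1}(\tilde y_iz_i-z_i^2)+o(\mu+n)\le\Big(\frac{1-2p}2-\frac13\Big)\mu+o(\mu+n).$$
By (10), this reads
$$\frac{4\rho^2+o(1)}{\theta^2}\le\frac{1-6p}6\,\theta+o(1+\theta). \tag{12}$$

For $p>1/6$, (12) is impossible for large $N$. No subsequence of stable segmentations has $\operatorname{mem}(s)=o(N)$, which proves (a).

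For $p<1/6$, (12) gives $\theta\ge\theta_*-o(1)$. It suffices to consider the case $\operatorname{mem}(s)=O(n)$. A support voxel is memorized, lies in $\mathcal E$, or has $y_i^*z_i<2$. Hence $\#S\le C(n+\mu+\nu)$, and (11) gives
$$\operatorname{mem}(s)\ge p\mu+c\nu-o(n+\mu+\nu)\ge(p\theta_*-o(1))\,n .$$

**Part 4, construction.** Let $p<1/6$ and $\kappa=4/(1-\varepsilon)$. Minimize
$$J(\beta,\xi,s)=r|\beta|^2+\xi^\top G^{-1}\xi+\kappa\|s-L\|_1$$
subject to
$$y_i(z_i+\xi_i)\ge1\ \text{ for all }i,\qquad\#\{i:|z_i|<1\}\le\sqrt{nN}. \tag{13}$$
This problem uses neither $s^*$ nor $p$. The feasible set is closed and $J$ is coercive. Put
$$H(\theta)=\frac{4\rho^2}{\theta^2}+\frac{1-6p}3\,\theta ,$$
which is uniquely minimized at $\theta_*$ and satisfies $H(\theta)\ge c(1+\theta)$. The following integral is used twice:
$$\int_0^1\big(1-2(1-2p)u+u^2-4p\big)\,du=\frac{1-6p}3. \tag{14}$$

For a competitor, take $\beta=\frac{2\rho N}{\theta_*n}\beta^*$, which is sharp and has $\theta\to\theta_*$. Where $|z_i|<1$, take $s_i=L_i$ and $\xi_i=\tilde y_i-z_i$. Elsewhere take $s_i=s_i^*$ and $\xi_i=0$. This is feasible for large $N$, so a minimizer exists. By (8)–(10) and (14),
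$$\min J-\kappa\#\mathcal F\le r|\beta|^2+\sum_{|z_i|<1}\Big(\frac{(1-\tilde y_iz_i)^2}{1-\varepsilon}-\kappa I\{i\in\mathcal F\}\Big)=(H(\theta_*)+o(1))\,n. \tag{15}$$

Now let $(\beta,\xi,\hat s)$ be a minimizer, and define
$$\phi(u)=\min\Big\{\frac{(1-u)_+^2}{1+\varepsilon},\ \kappa\Big\},\qquad\chi_i=\frac{\xi_i^2}{1+\varepsilon}+\kappa I\{\hat s_i\ne L_i\}-\phi(\tilde y_iz_i).$$
Feasibility gives $\chi_i\ge0$, and
$$J-\kappa\#\mathcal F\ge r|\beta|^2+\sum_i\chi_i+\sum_i\big(\phi(\tilde y_iz_i)-\kappa I\{i\in\mathcal F\}\big).$$
Given the feature, the mean of a term in the last sum is at least
$$\begin{cases}0&\text{if }y^*z\ge2,\\-o(1)&\text{if }1\le y^*z<2,\\1-2(1-2\eta)|z|+z^2-4\eta-o(1)&\text{if }|z|<1,\\4(1-2\eta)-o(1)&\text{if }y^*z\le-1.\end{cases}$$
By (9), $J-\kappa\#\mathcal F\ge c\nu-C\mu-o(N)$. The second constraint in (13) gives $\mu=o(N)$, and then (15) gives $\nu=o(N)$. So $\beta$ is sharp. With (8), (10) and (14), the bound improves to
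$$J-\kappa\#\mathcal F\ge(1-o(1))\,nH(\theta)+c\nu+\sum_i\chi_i .$$
Comparison with (15) shows that
$$\theta\to\theta_*,\qquad\nu=o(n),\qquad\sum_i\chi_i=o(n). \tag{16}$$

To count the voxels with $\hat s_i\ne s_i^*$, fix $b\in(0,1)$. An error with $y_i^*z_i\ge1+b$ has $|\xi_i|\ge2+b$. An unflipped error with $|z_i|\le1-b$ pays $\kappa$, while $\phi(\tilde y_iz_i)\le(2-b)^2$. In both cases $\chi_i\ge b$ for large $N$, so there are $o(n)$ such errors.

Every other error is a flipped voxel with $|z_i|<1$, has $\big||z_i|-1\big|<b$, or has $y_i^*z_i\le-1$. Hence
$$\|\hat s-s^*\|_1\le p\mu+Cb\mu+\nu+o(n).$$
As $b$ is arbitrary, $\|\hat s-s^*\|_1\le(C_p+o(1))n$.

**Part 5, stability.** By (16), only $O(n)$ voxels have $|z_i|\le1$. The second constraint in (13) therefore holds in a neighborhood of $\beta$. For the fixed segmentation $\hat s$, the pair $(\beta,\xi)$ is then a local, hence global, minimizer of the convex problem without that constraint. Since
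$$\min\{r|\beta|^2+\xi^\top G^{-1}\xi:X\beta+\xi=v\}=\|v\|_K^2 ,$$
it follows that $z+\xi=v(\hat s)$.

Suppose that a margin voxel $j$ has $\hat s_j\ne L_j$. Increasing $y_j\xi_j$ is feasible, so $y_j(G^{-1}\xi)_j\ge0$. Replace $\hat s_j$ by $L_j$ and $\xi_j$ by $\xi_j-2y_j$. The new triple is feasible, and $J$ changes by
$$-4y_j(G^{-1}\xi)_j+4(G^{-1})_{jj}-\kappa<0 .$$
This contradicts minimality, so $\hat s$ agrees with $L$ at all its margin voxels. Also $\mathrm D_L(\hat s)>0$, because at least $cN$ voxels have $s_i^*=L_i=1$. Theorem 1(c) now gives the rest of (b). ∎

**New voxels.** In model (W), with the normalization of Part 1, let $\omega=K^{-1}v(\hat s)$. The minimizer in Part 5 has $\beta=X^\top\omega/r$. The kernel interpolant of $v(\hat s)$ at a new feature $x$ is thus
$$z+\lambda_d^{-1}\sum_{j\ge2}c_j\sum_i\omega_iQ_j(\langle x,x_i\rangle/d).$$
By orthogonality of spherical harmonics, the second term has mean square at most $Cd^{-2}\omega^\top G\omega$. This is $O(N/d^2)=o(1)$, since $|\omega|^2\le2N$. As $\beta$ is sharp, the interpolant has sign $y^*$ with probability $1-o(1)$.

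### A.3 Proof of Theorem 3

The shared weights are first shown to align with $w$ before the voxel logits have moved far. Three inequalities are then shown to persist for all time.

Put $B=N^{1/3}$. The constants $c,C$ depend only on $\varrho$ and $w$. A large constant $A$ is chosen first, then $p_0$ is chosen small, and then $N$ is taken large. Constants that depend on $A$ are written $C_A$.

**Part 1, counting.** Write $\beta=\beta_1w+\beta_\perp$ with $\beta_\perp\perp w$, and put $z=\langle\beta,x\rangle$ and $h=|\langle w,x\rangle|$. As $\varrho$ is bounded, $\mathbb P(|z|\le a)\le Ca/|\beta|$. For $0<a\le M$ and $|\beta|\le M$, also
$$\mathbb P\Big(|z|\le a,\ h\ge c\,\frac{a+|\beta_\perp|}M\Big)\ge\frac{ca}M, \tag{17}$$
$$\mathbb P\big(y^*z\le-c|\beta_\perp|\big)\ge\frac{c|\beta_\perp|}M. \tag{18}$$

For (17), let $e=\beta/|\beta|$, or $e=w$ if $\beta=0$, and let $\vartheta$ be the angle between $e$ and $w$. The slab $|\langle e,x\rangle|\le a/M$ has probability at least $ca/M$. Its subsets where $h<c'a/M$ and where $h<c'\sin\vartheta$ each have probability at most $Cc'a/M$. For the latter, once $\langle e,x\rangle$ is fixed, one orthogonal coordinate is confined to an interval of length $2c'$. Take $c'$ small and use $\sin\vartheta\ge|\beta_\perp|/M$.

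For (18), let $\varrho\ge c$ on the ball of radius $r_0$. Use the part of this ball where $0<\langle w,x\rangle\le r_0|\beta_\perp|/(4M)$ and $\langle\beta_\perp,x\rangle\le-r_0|\beta_\perp|/2$.

By the relative VC inequality [2], with probability tending to one, every event of probability $P$ in a fixed VC class occurs between $NP/2-C\log N$ and $2NP+C\log N$ times in the sample. Apply this to Boolean combinations $T$ of four half-spaces, alone or intersected with the flip event or its complement. For all such $T$,
$$\begin{aligned}\#\{i:x_i\in T\}&\le2N\mathbb P(T)+C\log N,\\\#\{i\in\mathcal F:x_i\in T\}&\le2p_0N\mathbb P(T)+C\log N,\\\#\{i\notin\mathcal F:x_i\in T\}&\ge N\mathbb P(T)/4-C\log N.\end{aligned} \tag{19}$$
Integration over level sets gives, for every vector $b\ne0$,
$$\sum_ie^{-|\langle b,x_i\rangle|}\le\frac{CN}{|b|}+C\log N,\qquad\sum_{i\in\mathcal F}e^{-|\langle b,x_i\rangle|}\le\frac{Cp_0N}{|b|}+C\log N. \tag{20}$$
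The rest of the proof is deterministic.

At least $cN$ voxels have $s_i^*=L_i=1$, and initially $|f_i|\le2$. Hence $\mathrm D_L(s^*)\ge c$, and at all times $Z\asymp N$ and $F\ge c$. Change time by the factor $2/Z\ge1/N$. It suffices to prove the bound for all new times $t\ge1$. With $E_i=\tilde y_i(\xi_i-\xi_i(0))$, the flow satisfies
$$ce^{-|f_i|}\le\dot E_i\le e^{-|f_i|},\qquad\dot\beta=\sum_i\tilde y_ix_i\dot E_i. \tag{21}$$

**Part 2, initial phase.** For $t\le1$ one has $|\xi_i|\le2$, so $\dot E_i\asymp e^{-|z_i|}$. By (20),
$$\frac d{dt}|\beta|^2\le C\sum_ie^{-|z_i|/2}\le CB^2\qquad\text{whenever }|\beta|\ge B .$$
Hence $|\beta|\le CB$ on $[0,1]$. Integrate (19) over the sets $\{h\ge a',\,|z|\le a\}$ against $e^{-a}\,da\,da'$, with $a>0$ and $0<a'<1$. Together with (17) this gives, for small $p_0$,
$$\begin{aligned}\dot\beta_1&\ge c\sum_{i\notin\mathcal F}h_ie^{-|z_i|}-C\sum_{i\in\mathcal F}h_ie^{-|z_i|}\\&\ge cN\,\mathbb E[he^{-|z|}]-C\log N\ \ge\ cB(1+|\beta_\perp|).\end{aligned}$$
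So $\beta_1\ge cB$ on $[1/2,1]$, and $\int_0^1|\beta_\perp|\,dt\le C$. There is therefore a time in $[1/2,1]$ at which
$$cB\le\beta_1\le CB,\qquad|\beta_\perp|\le C,\qquad|\xi_i|\le2,\qquad\|\sigma(f)-s^*\|_1\le CB^2. \tag{22}$$
The last bound follows from $y_i^*f_i\ge cBh_i-C$ and (20).

Shift the clock so that this time is $t=1$, and measure $E_i$ from this time. Put $\ell=1+\log t$ and
$$R=(|\beta|^2+|E|^2)^{1/2},\qquad\Sigma_+=\sum_{i\notin\mathcal F}h_iE_i,\qquad\Sigma_-=\sum_{i\in\mathcal F}h_iE_i .$$
By (21), $\beta_1=\beta_1(1)+\Sigma_+-\Sigma_-$. The inequalities to be maintained are
$$R\le AB\ell,\qquad|\beta_\perp|\le A^2\ell,\qquad\beta_1\ge A^{-3}B\ell. \tag{23}$$
For large $A$ they are strict at $t=1$. Assume that they hold on an interval $[1,t_1]$. All estimates below are on this interval and are independent of $t_1$.

**Part 3, the error bound.** Put $b_i=Bh_i/(2A^3)$. Call a voxel *far* if $Bh_i\ge A^6$, and *near* otherwise.

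For a far voxel, (23) gives $y_i^*z_i\ge(2b_i-A^2)\ell\ge b_i\ell$. As long as $E_i\le1$, it follows that $\dot E_i\le e^{3-b_i}t^{-b_i}$. For large $A$, integration shows that $E_i$ never reaches one, and
$$E_i\le e^{3-b_i},\qquad y_i^*f_i\ge b_i\ell-3. \tag{24}$$
By (20),
$$\sum_{i\text{ far}}e^{-b_i/2}\le e^{-A^3/8}\sum_ie^{-b_i/4}\le CB^2 .$$

There are at most $CA^6B^2$ near voxels. Each has $|z_i|\le2A^7\ell$, so $\frac d{dt}e^{E_i}\le e^{2+2A^7\ell}$ and $E_i\le C_A\ell$.

Thus every voxel satisfies
$$Bh_iE_i\le C_A\ell e^{-b_i/2},\qquad|\sigma(f_i)-s_i^*|\le C_Ae^{-b_i/2}.$$
Sum these over $\mathcal F$ using (20). For $p_0$ small in terms of $A$, and $N$ large,
$$\Sigma_-\le A^{-3}B\ell,\qquad\sum_{i\in\mathcal F}|\sigma(f_i)-s_i^*|\le B^2. \tag{25}$$

Apply (2) with $s=s^*$. Its coefficients satisfy $|a_i|\le2$, and $a_i\ge c$ for $i\notin\mathcal F$. Its left side is nonincreasing in time, and is at most $CB^2/N$ at $t=1$ by (22). With (25), this gives
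$$\|\sigma(f)-s^*\|_1\le CB^2, \tag{26}$$
where $C$ does not depend on $A$. It remains to show that all inequalities in (23) are strict.

**Part 4, the norm.** By (21),
$$R\dot R=\sum_i(\tilde y_iz_i+E_i)\dot E_i\le\sum_i(|f_i|+2)\dot E_i .$$
The terms with $|f_i|\le4\log t+12\log A$ sum to at most $C\ell\log A\sum_i\dot E_i$. Every other term is at most $Ce^{-|f_i|/2}$. For a near voxel this is at most $CA^{-6}t^{-2}$, and for a far voxel it is at most $Ce^{-b_i/2}t^{-2}$ by (24). These terms sum to at most $CB^2t^{-2}$. Integration gives
$$R^2\le CB^2+C\ell\log A\sum_iE_i .$$
At most $CB^2$ voxels have $h_i\le1/B$. Also $\Sigma_++\Sigma_-\le\beta_1+2\Sigma_-$. By Cauchy–Schwarz and (25),
$$\sum_iE_i\le CBR+B(\Sigma_++\Sigma_-)\le CBR+2B^2\ell .$$
Therefore $R\le C(\log A)B\ell$, which is less than $AB\ell$ for large $A$.

**Part 5, the direction.** Suppose that $|\beta_\perp|=A^2\ell$. By (18) with $M=AB\ell$, and by (19), at least $cAB^2$ voxels have $y_i^*z_i\le-cA^2\ell$. Such a voxel has $y_i^*f_i<0$ unless $E_i\ge cA^2\ell/2$. Since $|E|\le AB\ell$, there are at most $CB^2/A^2$ exceptions. Hence
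$$\|\sigma(f)-s^*\|_1\ge\tfrac12\,(cA-C/A^2)\,B^2,$$
which contradicts (26) for large $A$.

**Part 6, the slope.** Apply (17) with $a=\ell/4$ and $M=AB\ell$. By (19), at each time there are at least $cB^2/A$ unflipped voxels with $|z_i|\le\ell/4$ and $h_i\ge c/(AB)$.

If half of them have $E_i\ge\ell/4$, then $\Sigma_+\ge cA^{-2}B\ell$. Otherwise half of them have $|f_i|\le\ell/2+2$, and (21) gives $\dot\Sigma_+\ge cA^{-2}B/t$. With a common constant $c$, the function $\Sigma_+-cA^{-2}B\log t$ starts at zero and is nondecreasing wherever it is negative. It is therefore never negative. By (22) and (25),
$$\beta_1\ge cB+cA^{-2}B\log t-A^{-3}B\ell>A^{-3}B\ell$$
for large $A$.

No inequality in (23) can become an equality. By continuity, (23) and hence (26) hold for all $t\ge1$. Since $B^2=N^{2/3}$, the theorem follows. ∎
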